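# Two Barriers for Wasserstein Filtering: Slicing Costs $\sqrt d$, and the Exact Objective Is Inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein Filtering (WF) cleans a contaminated sample by keeping the subsample that is farthest from it in Wasserstein distance. We prove two lower bounds on attempts to make this rule tractable.

The first is unconditional. Replace the Wasserstein distance by any $L_1$-embeddable surrogate that registers translations, such as a sliced distance with any number of projections. Then there are distributions in $\mathbb R^d$ on which exact WF has error $O(1)$, while the surrogate filter has error $\Omega(\sqrt d)$ and does not even reduce the proportion of outliers. The factor $\sqrt d$ is optimal.

The second assumes the Small-Set Expansion Hypothesis. For every fixed contamination level $\alpha\le1/2$, the WF objective cannot be approximated within any constant factor, even for $n$ Euclidean points in dimension $O(\log n)$. For data of diameter at most one the optimum lies in $[0,\alpha]$, and it is hard to tell the two ends of this interval apart. The spread constant is inapproximable on the same instances.

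Both results use cosets of binary linear codes, which can be spread out in space and yet look like single points to every Lipschitz function.

## 1 Introduction

Let $\widetilde x_1,\dots,\widetilde x_n\in\mathbb R^d$ be a sample from $P^*$ in which an adversary has replaced an $\alpha$-fraction of the points, and let $\widetilde P_n$ be its empirical measure. Xu, Chen and Huang (2026) estimate $P^*$ by *Wasserstein Filtering*: keep the $(1-\alpha)n$ points whose empirical measure is farthest from $\widetilde P_n$ in $W_1$. Under their FELP contamination model, the error is at most a constant times the resilience of $P^*$ plus the sampling error. The constant does not depend on the dimension.

The estimator is defined by a combinatorial maximization. Their two joint algorithms relax it to the convex hull of the feasible weights. `SinkWF` runs gradient ascent on an entropic approximation of $W_1$, and `SlicedWF` substitutes the sliced distance. The statistical guarantee covers neither algorithm, which raises the following question:

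> *Can Wasserstein Filtering be made tractable, by a cheaper distance or by approximate optimization, at the price of only a constant factor?*

We give a negative answer for both routes, in the Euclidean setting for which the method was designed.

### 1.1 Key Contributions

1. **A sharp lower bound for surrogates.** Every $L_1$-embeddable surrogate that registers translations loses a factor $\Omega(\sqrt d)$, even with unlimited data and exact optimization (Theorem 1). Uniform slicing loses only $O(\sqrt d)$, so it is optimal in this class (Theorem 2).
2. **Euclidean data can imitate any graph.** We replace the vertices of a bounded-degree graph by cosets of a code of logarithmic length. Up to any fixed scale, distances between large subsets of the cosets reproduce the graph metric (Theorem 3).
3. **Inapproximability with the largest possible gap.** Under the Small-Set Expansion Hypothesis, it is hard to distinguish data that essentially consist of two maximally separated clusters from data on which every Lipschitz function is nearly constant (Theorem 4). Hence the WF objective has no constant-factor approximation.

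Section 2 defines the filters and gives the two constructions. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

### 1.2 Related Work

Resilience was introduced for means by Steinhardt et al. (2018) and adapted to Wasserstein distances by Nietert et al. (2023). Nietert et al. (2024) give an efficient $W_1$ estimator under bounded covariance.

Hopkins and Li (2019) show that certifying resilience of the mean is hard under small-set expansion, with a contamination level that shrinks as the gap grows. At a fixed level, that quantity is equivalent to a $2\to1$ operator norm and has a constant-factor approximation (Nesterov, 1998). Our hardness holds at every fixed level, so it must come from nonlinear Lipschitz functions.

Sliced and full Wasserstein distances are known to differ; see Niles-Weed and Shkrob (2026) for recent comparisons. Khot and Naor (2006) used cosets of codes with large dual distance to show that transportation cost embeds poorly into $L_1$, and we use their Fourier argument. A distorted pair of measures does not by itself defeat a filter, because the filter optimizes over all trimmings. Our addition is a version of their example in which every measure has dimension-free concentration. This controls all trimmings at once.

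The WF optimum is closely related to the spread constant of Alon et al. (1998), the largest variance of a 1-Lipschitz function. Naor (2014) noted an $O(\log n)$ approximation for it and asked about its approximability. Farhadi et al. (2020) proved that exact computation is NP-hard on weighted stars. We know of no published constant-factor lower bound.

The graph part of our reduction follows Raghavendra et al. (2012) and Louis et al. (2013). We lengthen the four-state chain of the latter so that the two sides of the planted cut are far apart. The recently announced NP-hardness of uniform sparsest cut (OpenAI, 2026) does not assert such a separation.

The passage from graphs to Euclidean data was suggested by the snowflake universality theorem of Andoni et al. (2018) and the mod-2 homology covers of Arzhantseva et al. (2012). It also uses distances to random sets (Bourgain, 1985) and sparse parity sketches (Kushilevitz et al., 2000).

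## 2 Methodology

### 2.1 Estimators

A *trimming* of $P$ is a probability measure $Q\le P/(1-\alpha)$. The resilience of $P$ is

$$\rho_\alpha(P)=\sup\{W_1(P,Q): Q\text{ is a trimming of }P\}.$$

Given a discrepancy $D$ and an observed distribution $\widetilde P$, the *$D$-filter* returns a trimming $\widehat P_D$ that maximizes $D(\widetilde P,\cdot)$. The choice $D=W_1$ gives $\widehat P_{\rm WF}$.

Thus $\rho_\alpha(\widetilde P_n)$ is the optimum of the relaxed WF program. If $\alpha n$ is an integer, it is also the optimum over subsamples, because $W_1$ is convex in the weights.

**Definition 1 (Surrogate).** Let $\kappa\in(0,1]$. A *$\kappa$-surrogate* is a discrepancy between compactly supported distributions on $\mathbb R^d$ of the form

$$D(\mu,\nu)=\int\Big|\int f_\omega\,d(\mu-\nu)\Big|\,d\omega,$$

where $d\omega$ is a $\sigma$-finite measure and the functions $f_\omega$ are locally bounded and jointly measurable, such that:

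1. $D(\delta_x,\delta_y)\le\|x-y\|$ for all $x,y$;
2. for some unit vector $e$, we have $D(\mu,\mu+te)\ge\kappa t$ for all $\mu$ and $t>0$.

Here $\mu+x$ is the translate of $\mu$ by $x$. Integrating the first property against a coupling gives $D\le W_1$.

**Example (Sliced Distances).** For any law of a unit vector $\theta$, the sliced distance is

$$\mathbb E_\theta\int_{\mathbb R}\big|\mu\{\theta^\top x\le s\}-\nu\{\theta^\top x\le s\}\big|\,ds.$$

Its value on the pair $(\mu,\mu+x)$ is $\mathbb E|\theta^\top x|$. Dividing by $\max_{\|x\|=1}\mathbb E|\theta^\top x|$ leaves the filter unchanged and gives a 1-surrogate. This covers the `SlicedWF` objective with any finite set of directions, and with the uniform law.

### 2.2 Constructions

#### 2.2.1 Concentrated Cosets

Gallager (1963) proved that there is $\delta_0>0$ with the following property. For every large $m$ divisible by 6, some $H\in\{0,1\}^{(m/2)\times m}$ has three ones per column and six per row, and every nonzero solution of $Hy=0$ modulo 2 has weight at least $\delta_0m$. Define

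$$\Phi:[-1,1]^{m/2}\to[-1,1]^m,\qquad \Phi_i(z)=\prod_{j:H_{ji}=1}z_j .$$

Let $g$ be a standard Gaussian vector in $\mathbb R^{m/2}$, and let $Z_j$ be $1000g_j$ clipped to $[-1,1]$. Let $\mathcal E$ be the event that at most $m/1000$ coordinates of $Z$ lie in $(-1,1)$. For $u\in\{\pm1\}^m$, put

$$\mu_u=\text{the law of }u\odot\Phi(Z)\text{ given }\mathcal E,$$

where $\odot$ is the coordinatewise product. This measure lies near the coset $u\odot\mathcal C$ of the code $\mathcal C=\Phi(\{\pm1\}^{m/2})$. It inherits concentration from the Gaussian because $H$ is sparse.

#### 2.2.2 Cosets That Imitate a Graph

Let $\Gamma$ be a graph with $m$ vertices and degrees at most $\Delta$, where $\Delta\ge2$. Fix an integer $\ell\ge1$, and let $d_\ell$ be the path metric truncated at $\ell$. The construction has two further parameters, $M$ and $k$.

Draw independent vertex sets $S_1,\dots,S_M$, each containing every vertex independently with probability $\Delta^{-\ell-1}$. The *type* of a vertex $u$ is

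$$t(u)=\big(d_\ell(u,S_1),\dots,d_\ell(u,S_M)\big)\in\{0,\dots,\ell\}^M,$$

with $d_\ell(u,\emptyset)=\ell$. Let $t_1,\dots,t_k$ be independent copies of the map $t$.

Join two points of $\{0,\dots,\ell\}^M$ if their sup-distance is one, and call the resulting edge set $E$. For $y\in\mathbb F_2^E$, let $\partial y$ be its vector of degrees modulo 2. Put

$$C_t=\{y\in\mathbb F_2^E:\partial y=\mathbf 1_0+\mathbf 1_t\},\qquad Y_u=C_{t_1(u)}\times\dots\times C_{t_k(u)}.$$

The sets $Y_u$ are cosets of the linear code $(\ker\partial)^k$. We write $h$ for Hamming distance divided by $k$, and $h(A,B)$ for its minimum over $A\times B$.

## 3 Theoretical Properties

### 3.1 Error of Surrogate Filters

We work at the population level, so that the loss cannot be attributed to sampling.

**Theorem 1 (Lower Bound for Surrogates).** *Fix $\alpha\in(0,1/2)$ and $\kappa\in(0,1]$. There are $C$ and $d_0$, depending only on $\alpha$ and $\kappa$, with the following property. For every $d\ge d_0$ and every $\kappa$-surrogate $D$ on $\mathbb R^d$, there are compactly supported $P^*$ and $\nu$ such that, for $\widetilde P=(1-\alpha)P^*+\alpha\nu$:*

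1. *$\rho_\alpha(P^*)\le C$, and the supports of $P^*$ and $\nu$ are at distance at least $\sqrt d/4$;*
2. *$W_1(\widehat P_{\rm WF},P^*)\le C$;*
3. *$\widehat P_D$ gives mass at least $\alpha$ to the support of $\nu$, so $W_1(\widehat P_D,P^*)\ge\alpha\sqrt d/4$.*

*Parts 2 and 3 hold for every trimming whose objective is within 1 of the supremum.*

The clean distribution is one concentrated coset together with a slightly translated copy, and the outliers form a second coset. To the surrogate, the two cosets appear to be at distance $O(1)$. It therefore spends its budget on the translated copy.

The factor $\sqrt d$ cannot be increased.

**Theorem 2 (Matching Upper Bound).** *Let $D$ be the sliced distance with uniform directions, and let $\alpha\in(0,1/2)$. If $P^*$ and $\widetilde P$ have finite first moments and $\|\widetilde P-P^*\|_{\rm TV}\le\alpha$, then*

$$W_1(\widehat P_D,P^*)\le\frac{18\sqrt d}{\alpha(1-2\alpha)}\,\rho_\alpha(P^*).$$

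### 3.2 Complexity of the Exact Objective

One might hope that Euclidean geometry makes the exact objective easier, since expanders embed poorly in Euclidean space. The next theorem removes this obstacle by representing each vertex by a cloud of points.

**Theorem 3 (Imitation of Graphs).** *Fix $\Delta$, $\ell$ and $\varepsilon\in(0,1)$. For suitable $M=O(1)$ and $k=O(\log m)$, the construction of Section 2.2.2 takes polynomial time, and the following holds with probability at least $0.99$. For all vertices $u,v$ and all $A\subseteq Y_u$, $B\subseteq Y_v$ of relative size at least $\varepsilon$,*

$$(1-\varepsilon)\,d_\ell(u,v)\le h(Y_u,Y_v)\le h(A,B)\le d_\ell(u,v)+\varepsilon .$$

Since $\sqrt h$ is a Euclidean metric, the clouds behave like points at mutual distances $\sqrt{d_\ell}$. We apply this to graphs obtained from the following standard hypothesis.

**Condition 1 (Small-Set Expansion Hypothesis; Raghavendra and Steurer, 2010).** For every $\eta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish. The input is a regular graph on a set $V$, and $(v,w)$ is a uniformly random oriented edge.

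- *Yes:* some $S$ with $|S|=\delta|V|$ has $\mathbb P(v,w\in S)\ge(1-\eta)\delta$.
- *No:* every $S$ with $|S|=\delta|V|$ has $\mathbb P(v,w\in S)\le\eta\delta$.

**Definition 2 (Split and Concentrated Data).** Let $x_1,\dots,x_n\in\mathbb R^d$ have diameter at most one.

- The data are *$(\alpha,\varepsilon)$-split* if there are index sets $I,J$ with $|I|\ge(1-\alpha-\varepsilon)n$ and $|J|\ge(\alpha-\varepsilon)n$ such that $\|x_i-x_j\|\ge1-\varepsilon$ for all $i\in I$, $j\in J$.
- They are *$\varepsilon$-concentrated* if any two index sets $A,B$ of size at least $\varepsilon n$ contain $i\in A$, $j\in B$ with $\|x_i-x_j\|\le\varepsilon$.

**Theorem 4 (Hardness for Euclidean Data).** *Assume Condition 1. For every rational $\alpha\in(0,1/2]$ and every $\varepsilon\in(0,\alpha)$, it is NP-hard under randomized reductions to distinguish $(\alpha,\varepsilon)$-split data from $\varepsilon$-concentrated data. This holds for points of a rescaled cube $\{0,1\}^d$, with $d=O(\log n)$ and $\alpha n$ an integer. In the two cases, respectively,*

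$$\rho_\alpha(\widetilde P_n)\ge\alpha-4\varepsilon\qquad\text{and}\qquad\rho_\alpha(\widetilde P_n)\le3\varepsilon .$$

Every trimming is within total variation distance $\alpha$ of $\widetilde P_n$. Hence $0\le\rho_\alpha(\widetilde P_n)\le\alpha$ for all data of diameter at most one, and the gap is the largest possible.

**Corollary 1 (Inapproximability).** *Assume Condition 1 and fix a rational $\alpha\in(0,1/2]$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates the discrete or relaxed WF program on Euclidean data within any constant factor. The same holds for the spread constant of a Euclidean point set.*
2. *For data of diameter at most one, the WF optimum can be found within $\alpha/3$ in time $2^{2^{O(d)}}\mathrm{poly}(n)$. Under the randomized Exponential Time Hypothesis, there is $c>0$ for which time $2^{2^{cd}}\mathrm{poly}(n)$ does not suffice.*

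The gap of Theorem 4 also persists for two variants used by Xu et al. On data of diameter at most one, $W_1\le W_2\le\sqrt{W_1}$, which covers the quadratic cost. The `SinkWF` objective with regularization $\lambda$ is within $2\lambda\log n$ of $W_1$, which covers $\lambda\le\varepsilon/\log n$.

## 4 Conclusion

Neither route to tractability preserves Wasserstein Filtering up to a constant factor. Surrogates of $L_1$ type lose $\sqrt d$, and more projections do not help. Under the Small-Set Expansion Hypothesis, efficient optimization of the exact objective cannot guarantee any fixed fraction of the optimum.

Theorem 1 concerns the resilience bound. It does not contradict the weaker rate $\sigma\sqrt{d\alpha}$ for bounded covariance. Theorem 4 is conditional and concerns the WF program, so it does not exclude efficient estimators based on other principles. We do not know whether it holds assuming only $\mathrm P\ne\mathrm{NP}$.

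# Supplementary Material

## A Additional Details for Section 3.1

Write $s(\mu)=\sup_f\int|f-\int f\,d\mu|\,d\mu$, where $f$ ranges over 1-Lipschitz functions.

**Lemma 1 (Two Indistinguishable Cosets).** *There is an absolute constant $C_0$ with the following property. Let $m$ be a large multiple of 6, and let $D\le W_1$ have the integral form in Definition 1. Then there are $u,v\in\{\pm1\}^m$ such that*

$$s(\mu_u),\ s(\mu_v),\ D(\mu_u,\mu_v)\le C_0,$$

*and the supports of $\mu_u$ and $\mu_v$ are at distance at least $\sqrt m/3$.*

*Proof.* **Concentration.** Each $Z_j$ lies in $(-1,1)$ with probability at most $10^{-3}$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1/2$.

We have $|\Phi_i(z)-\Phi_i(z')|\le\sum_jH_{ji}|z_j-z_j'|$, so $\Phi$ is $\sqrt{18}$-Lipschitz. For 1-Lipschitz $f$, the Gaussian Poincaré inequality bounds the mean absolute deviation of $f(u\odot\Phi(Z))$ by $1000\sqrt{18}$. Conditioning on $\mathcal E$ and recentering each cost at most a factor two. Hence $s(\mu_u)\le4000\sqrt{18}$ for every $u$.

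**Separation.** Let $u,v$ be independent and uniform. By Hoeffding's inequality, the cosets $u\odot\mathcal C$ and $v\odot\mathcal C$ come within Hamming distance $m/20$ with probability at most $2^{m/2}e^{-2(0.45)^2m}$. This tends to zero.

Every point in the support of $\mu_u$ differs from a point of $u\odot\mathcal C$ in at most $6m/1000$ coordinates. So, with probability tending to one, any two points from the two supports have opposite entries $\pm1$ in at least $0.038m$ coordinates. Their distance is then at least $\sqrt m/3$.

**Surrogate distance.** The law of $Z$ given $\mathcal E$ is invariant under sign changes. Thus $\mu_{u\odot c}=\mu_u$ for all $c\in\mathcal C$.

Let $\varphi:\{\pm1\}^m\to\mathbb R$ be invariant under $\mathcal C$. Since $\prod_{i\in S}\Phi_i(z)=\prod_jz_j^{(H\mathbf 1_S)_j}$, the Fourier coefficient $\widehat\varphi(S)$ vanishes unless $H\mathbf 1_S=0$ modulo 2. In particular, it vanishes for $0<|S|<\delta_0m$. If $u'$ is $u$ with one uniformly random coordinate flipped, then

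$$\mathbb E(\varphi(u)-\varphi(u'))^2=\frac4m\sum_S|S|\,\widehat\varphi(S)^2\ge2\delta_0\,\mathbb E(\varphi(u)-\varphi(v))^2 .$$

Apply this to $\varphi(u)=\mathbf 1\{\int f_\omega\,d\mu_u>a\}$, and integrate over $a\in\mathbb R$ and over $\omega$. Since $W_1(\mu_u,\mu_{u'})\le2$, we obtain

$$\mathbb E\,D(\mu_u,\mu_v)\le\frac1{2\delta_0}\,\mathbb E\,D(\mu_u,\mu_{u'})\le\frac1{\delta_0}.$$

So $D(\mu_u,\mu_v)\le2/\delta_0$ with probability at least $1/2$, and some pair has all the required properties. ∎

**Proof of Theorem 1.** Let $m$ be the largest multiple of 6 smaller than $d$, and identify $\mathbb R^m$ with a subspace of $e^\perp$. Take $u,v$ from Lemma 1. Put $\alpha'=\alpha^2/(1-\alpha)$, so that $\alpha'<\alpha$ and $\alpha+\alpha'=\alpha/(1-\alpha)$. Choose $t=t(\alpha,\kappa)$ with

$$\frac{14C_0+1}{\kappa t}<\min\{\alpha',\alpha-\alpha'\}.\tag{1}$$

Set $P_0=\mu_u$, $P_1=\mu_u+te$ and $P_2=\nu=\mu_v$. Define

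$$P^*=\frac{(1-2\alpha)P_0+\alpha P_1}{1-\alpha},\qquad \widetilde P=(1-2\alpha)P_0+\alpha P_1+\alpha P_2 .$$

The three supports are disjoint. The last is at distance at least $\sqrt m/3\ge\sqrt d/4$ from the other two. Write $K=D(P_0,P_1)\ge\kappa t$ and $L=W_1(P_0,P_2)\ge\sqrt d/4$.

Let $Q$ be a trimming of $\widetilde P$ or of $P^*$. Let $Q_j$ be its restriction to the support of $P_j$, with mass $q_j$. Since $Q_j\le2P_j$, every 1-Lipschitz $f$ satisfies

$$\int f\,dQ_j-q_j\int f\,dP_j=\int\Big(f-\int f\,dP_j\Big)dQ_j\le2C_0 .$$

Kantorovich duality and the triangle inequality now give

$$W_1\Big(Q,\sum_jq_jP_j\Big)\le6C_0,\qquad W_1(Q,P^*)\le6C_0+2t+q_2L.\tag{2}$$

Trimmings of $P^*$ have $q_2=0$, which proves part 1.

Now let $Q$ be a trimming of $\widetilde P$. We have

$$\widetilde P-\sum_jq_jP_j=(\alpha-q_1)(P_1-P_0)+(\alpha-q_2)(P_2-P_0).$$

Both $D$ and $W_1$ are seminorms of the difference of their arguments, and $D\le W_1$. Hence (2) implies

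$$\big|D(\widetilde P,Q)-|\alpha-q_1|K\big|\le7C_0,\qquad \big|W_1(\widetilde P,Q)-|\alpha-q_2|L\big|\le6C_0+t.\tag{3}$$

Each of $q_1,q_2$ lies in $[0,\alpha+\alpha']$, and each equals zero for some trimming.

Suppose $Q$ is within 1 of optimal for $D$. Then (3) gives $|\alpha-q_1|\ge\alpha-(14C_0+1)/K$. By (1), this exceeds both $\alpha'$ and $\alpha-\alpha'$, which forces $q_1<\alpha'$. Since $q_0\le(1-2\alpha)/(1-\alpha)$, we get $q_2\ge\alpha+\alpha'-q_1\ge\alpha$. This proves part 3.

Suppose instead that $Q$ is within 1 of optimal for $W_1$. Then $|\alpha-q_2|\ge\alpha-(12C_0+2t+1)/L$, which exceeds $\alpha'$ for large $d$. So $q_2<\alpha$ and $q_2L\le12C_0+2t+1$. Part 2 follows from (2). ∎

**Proof of Theorem 2.** Translate so that $X\sim P^*$ has mean zero, and put $r=\mathbb E\|X\|$. For uniform $\theta$, let $c_d=\mathbb E|\theta_1|\ge\sqrt{2/(\pi d)}$. Define a seminorm on signed measures by

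$$N(\xi)=c_d^{-1}\,\mathbb E_\theta\sup_f\int f(\theta^\top x)\,d\xi(x),$$

where $f$ is 1-Lipschitz with $f(0)=0$. The filter maximizes $N(\widetilde P-Q)$. For positive $\xi$, we have $N(\xi)=\int\|x\|\,d\xi$.

Write $\widetilde P=G+B$, where $G=\widetilde P\wedge P^*$ has mass at least $1-\alpha$. Any trimming can be written as $(1-\alpha)Q=G'+B'$ with $0\le G'\le G$ and $0\le B'\le B$. Then

$$(1-\alpha)(\widetilde P-Q)=\big[(1-\alpha)G-G'\big]+(1-\alpha)(B-B')-\alpha B'.$$

The bracket lies between $-G$ and $G$, so its seminorm is at most $r$. The whole expression therefore has seminorm at most

$$r+(1-\alpha)N(B)-(1-2\alpha)N(B').$$

The trimming proportional to $G$ has $B'=0$ and attains at least $(1-\alpha)N(B)-r$. So a maximizer satisfies $N(B')\le2r/(1-2\alpha)$, and

$$W_1(Q,P^*)\le N(Q)+r\le2\big(r+N(B')\big)+r\le\frac{7r}{1-2\alpha}.$$

It remains to bound $r$. Fix $\theta$ and let $\chi(x)=\operatorname{sign}(\theta^\top x)$. The density $1+\frac\alpha2(\chi-\mathbb E\chi(X))$ defines a trimming of $P^*$, and it shifts the mean of $\theta^\top X$ by $\frac\alpha2\mathbb E|\theta^\top X|$. Averaging over $\theta$ gives $c_dr\le2\rho_\alpha(P^*)/\alpha$. Finally, $14\sqrt{\pi/2}<18$. ∎

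## B Additional Details for Section 3.2

### B.1 Imitation of Graphs

**Proof of Theorem 3.** **Types.** We always have $\|t(u)-t(v)\|_\infty\le d_\ell(u,v)$. For $u\ne v$, equality holds if some $S_j$ contains $u$ but no vertex at distance less than $d_\ell(u,v)$ from $v$. Balls of radius $\ell$ have at most $b=\Delta^{\ell+1}$ vertices, so each $S_j$ does this with probability at least $b^{-1}(1-1/b)^b\ge1/(4b)$.

Choose a constant $M$ for which equality holds with probability at least $1-\varepsilon/2$. By Hoeffding's inequality, with probability at least $1-m^2e^{-\varepsilon^2k/2}$, all pairs satisfy

$$(1-\varepsilon)\,d_\ell(u,v)\le\frac1k\sum_{i=1}^k\|t_i(u)-t_i(v)\|_\infty\le d_\ell(u,v).\tag{4}$$

Take $k=O(\log m)$ large enough that this probability is at least $0.99$ and that $2\exp(-\varepsilon^2k/(2|E|^2))<\varepsilon$. Since $|E|$ is a constant, the cosets have polynomial size and can be listed in polynomial time.

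**Distances between cosets.** Let $y\in C_s$ and $y'\in C_t$ with $s\ne t$. The edge set $y+y'$ has odd degree exactly at $s$ and $t$, so it contains a path between them. Its weight is therefore at least $\|s-t\|_\infty$.

Conversely, adding a shortest path, which has exactly this weight, maps $C_t$ onto $C_s$. Thus $h(Y_u,Y_v)$ equals the middle term of (4), and $Y_u=Y_v+z$ for some $z$ with $h(z,0)\le d_\ell(u,v)$.

**Concentration within a coset.** A uniform point of $Y_u$ has $k$ independent blocks. Changing one block changes $f(y)=h(y,A)$ by at most $|E|/k$. By McDiarmid's inequality and the choice of $k$, less than an $\varepsilon$-fraction of $Y_u$ satisfies $|f-\mathbb Ef|\ge\varepsilon/2$.

Both $A$ and $B+z$ therefore contain a point where $|f-\mathbb Ef|<\varepsilon/2$. Since $f=0$ on $A$, we get $h(A,B+z)\le\varepsilon$. Hence $h(A,B)\le d_\ell(u,v)+\varepsilon$. ∎

### B.2 Hard Graphs

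For a function $\varphi$ on a product space, let $\operatorname{Inf}_i\varphi$ be its expected variance in coordinate $i$ with the other coordinates fixed. We use the following consequence of Mossel (2010, Theorem 1.14 and Proposition 1.15). The Gaussian lower bound there is strictly positive when the correlation is less than one.

**Lemma 2 (Mossel).** *Fix a law on a finite set $\Omega\times\Omega$ with maximal correlation less than one, and fix $p>0$. There are $\tau,\theta>0$ such that the following holds for every $R$. Let $(a_i,b_i)_{i\le R}$ be independent pairs with this law. If $\varphi,\psi:\Omega^R\to[0,1]$ have means at least $p$, and $\min\{\operatorname{Inf}_i\varphi,\operatorname{Inf}_i\psi\}\le\theta$ for all $i$, then $\mathbb E\,\varphi(a)\psi(b)\ge4\tau$.*

**The Markov chain.** Fix $\alpha$, $\ell$ and a rational $\varepsilon_0\in(0,1/4)$, and put $\beta=\varepsilon_0/32$. On $\Omega=\{0,\dots,3\ell\}$, let $\pi(0)=1-\beta$ and $\pi(3\ell)=(1-\varepsilon_0)\beta$, and divide the remaining mass equally among the other states.

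Let $T$ be the reversible chain with $\pi(j)T(j,j')=\frac14\min\pi$ for $|j-j'|=1$, which otherwise stays in place. It is lazy and irreducible, so its nontrivial eigenvalues lie in $[0,\sigma]$ for some $\sigma<1$. Take $\tau,\theta$ from Lemma 2, applied to one stationary step of $T$ with $p=\varepsilon_0/2$.

We also write $T$ for its coordinatewise action on functions on $\Omega^R$. Expansion in a product eigenbasis shows that every $\varphi:\Omega^R\to[0,1]$ satisfies

$$\sum_i\operatorname{Inf}_i(T\varphi)\le\max_j j\sigma^{2j}\le K:=\frac1{1-\sigma^2}.\tag{5}$$

**The random pair.** Let $\gamma\in(0,1)$ be a parameter to be fixed later. Given an instance of Condition 1, put

$$R=\Big\lceil\frac1{\beta\delta}\log\frac1{1-\alpha}\Big\rceil,\qquad\text{so that}\qquad\alpha\le R\delta\le2/\beta .$$

We may assume $\delta|V|\ge2$, since instances of bounded size can be solved directly.

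For $v\in V^R$ and $a\in\Omega^R$, the *configuration* $[v,a]$ is the multiset $\{(v_i,a_i):a_i\ne0\}$. Draw a pair of configurations $(X,X')$ as follows.

1. Draw $R$ independent random edges $(v_i,w_i)$.
2. Obtain $v',w'$ by replacing each entry of $v,w$, independently with probability $\gamma$, by a uniform vertex.
3. Draw $a\sim\pi^R$, and obtain $b$ by three steps of $T$ in each coordinate.
4. Set $X=[v',a]$ and $X'=[w',b]$.

The two configurations have the same law.

**Lemma 3 (Mixing in the No Case).** *Suppose $\eta$ is sufficiently small in terms of $\alpha,\ell,\varepsilon_0,\gamma$. In the No case, any $[0,1]$-valued functions with $\mathbb Ef(X),\mathbb Eg(X')\ge\varepsilon_0$ satisfy $\mathbb Ef(X)g(X')\ge\tau$.*

The constant $\tau$ does not depend on $\gamma$ or $\eta$. This will let us fix the degree of the graph before choosing them.

*Proof.* Define $f_v(a)=\mathbb E[f([v',a])\mid v]$, where the average is over $v'$ only, and define $g_w$ likewise. Then

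$$\mathbb Ef(X)g(X')=\mathbb E_{v,w}\langle Tf_v,\,T(Tg_w)\rangle_\pi .$$

Suppose this is less than $\tau$.

**Step 1: the means are stable.** The configuration $[v',a]$ is a function of independent observations, each of which reveals $v_i'$ with probability $\beta$ and otherwise erases it. Each observation has maximal correlation $\sqrt\beta$ with $v_i'$, and maximal correlation tensorizes (Witsenhausen, 1975). Hence

$$\operatorname{Var}_v(\mathbb E_af_v)\le\beta\operatorname{Var}f(X)\le\beta\,\mathbb Ef(X).$$

By Chebyshev's inequality, $\mathbb E_af_v<\varepsilon_0/2$ has probability at most $4\beta/\varepsilon_0=1/8$. The same holds for $g_w$.

**Step 2: there are common influential coordinates.** By Markov's inequality, the inner product above is less than $4\tau$ with probability at least $3/4$. By Step 1 and Lemma 2, with probability at least $1/2$ some coordinate has influence greater than $\theta$ on both $Tf_v$ and $Tg_w$.

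Let $I_i(v')=\operatorname{Inf}_i\,Tf([v',\cdot])$ and $\varphi_i(v)=\mathbb E[I_i(v')\mid v]\in[0,1]$. Define $\psi_i(w)$ from $g$ in the same way. Influence is convex, so $\operatorname{Inf}_iTf_v\le\varphi_i(v)$, and likewise for $g$. Consequently,

$$\sum_i\mathbb E\,\varphi_i(v)\psi_i(w)\ge\theta^2/2.\tag{6}$$

**Step 3: each influence has small mean.** Fix $i$ and all $v_j$ with $j\ne i$, and let $v_i$ be uniform. Let $\mathcal J$ consist of $i$ and the other coordinates that were replaced in forming $v'$. Given $\mathcal J$, the entries of $v'$ in $\mathcal J$ are independent and uniform.

Permuting the entries of $v'$ permutes the influences, because configurations are multisets. So (5) gives $\mathbb E[I_i(v')\mid\mathcal J]\le K/|\mathcal J|$. Since $|\mathcal J|-1$ is binomial with parameters $R-1$ and $\gamma$,

$$\mathbb E_{v_i}\varphi_i(v)\le\frac K{\gamma R}\le N\delta,\qquad N:=\Big\lceil\frac K{\gamma\alpha}\Big\rceil .$$

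The same bound holds for $\psi_i$.

**Step 4: small sets expand.** Let $\varphi,\psi:V\to[0,1]$ have means at most $N\delta$. We claim that $\mathbb E\,\varphi(v_i)\psi(w_i)\le9N^2\eta\delta$.

By bilinearity, it suffices to treat indicators of sets of size at most $N\delta|V|$. Split each set into at most $3N$ parts of size at most $\delta|V|/2$. Any two parts lie in a common set of size $\delta|V|$, so each pair contributes at most $\eta\delta$. This proves the claim.

Apply it conditionally on all edges except the $i$th. The sum in (6) is then at most $9N^2\eta\delta R\le18N^2\eta/\beta$. This is a contradiction once $\eta<\beta\theta^2/(36N^2)$. ∎

**Lemma 4 (Graphs with Distant Sides).** *Assume Condition 1 and fix $\alpha,\ell,\varepsilon_0$. For some $\Delta$, the following cases are NP-hard to distinguish, under randomized reductions with error at most $0.01$, for graphs with $m$ vertices and degrees at most $\Delta$.*

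- *Yes: two vertex sets of sizes at least $(1-\alpha-2\varepsilon_0)m$ and $(\alpha-\varepsilon_0)m$ are at distance at least $\ell$.*
- *No: any two vertex sets of size at least $2\varepsilon_0m$ are at distance at most one.*

*Proof.* Choose the constants in the following order:

$$\Delta_0=\lceil6/\tau\rceil,\qquad\Delta=\lceil2\Delta_0/\varepsilon_0\rceil,\qquad\gamma=\frac{\varepsilon_0\beta}{2400\,\Delta_0\Delta^{\ell+1}}.$$

Then take $\eta\le\gamma$ small enough for Lemma 3, and take $\delta$ from Condition 1.

Since $\pi$ is rational and $R$ is constant, we can list a set $U$ of polynomial size $m$, with each element labeled by a configuration, such that the label of a uniform element has the law of $X$.

Draw $\Delta_0m$ independent edges on $U$. For each, sample $(X,X')$ and join independent uniform elements carrying these labels. Then delete all edges at vertices of degree greater than $\Delta$. There are at most $\varepsilon_0m$ such vertices.

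**No case.** Let $A,B\subseteq U$ have size at least $\varepsilon_0m$. Apply Lemma 3 to the fractions of each label class that lie in $A$ and in $B$. Each sampled edge joins $A$ to $B$ with probability at least $\tau$.

All such pairs of sets are therefore joined, except with probability $4^me^{-6m}\le0.01$. After the deletion, the same holds for sets of size at least $2\varepsilon_0m$.

**Yes case.** Let $S$ be the non-expanding set, and put

$$F([v,a])=\max\{a_i:v_i\in S\},$$

with $\max\emptyset=0$. This depends only on the configuration. The choice of $R$ gives

$$\mathbb P(F(X)=0)=(1-\beta\delta)^R\ge(1-\alpha)e^{-2\beta}\ge1-\alpha-\varepsilon_0,$$

$$\mathbb P(F(X)=3\ell)\ge1-(1-\alpha)^{1-\varepsilon_0}\ge\alpha-\varepsilon_0 .$$

Call an edge *bad* if $F$ changes by more than 3 across it. This requires that, for some $i$, exactly one of $v_i',w_i'$ lies in $S$. Each lies in $S$ with probability $\delta$, and both do with probability at least $(1-\gamma)^2(1-\eta)\delta$. So an edge is bad with probability at most

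$$2R\delta(\eta+2\gamma)\le12\gamma/\beta .$$

With probability at least $0.99$, there are at most $1200\gamma\Delta_0m/\beta$ bad edges. By the choice of $\gamma$, at most $\varepsilon_0m$ vertices of the final graph then lie within distance $\ell$ of an endpoint of a bad edge.

Remove these vertices from $\{F=0\}$. A path of length less than $\ell$ from the remaining set uses no bad edge, so it cannot reach $\{F=3\ell\}$. ∎

### B.3 Hard Euclidean Data

We can now combine the hard graphs with Theorem 3.

**Proof of Theorem 4.** We may assume that $\varepsilon$ is rational. Put $\xi=\varepsilon^2/8$, $r=\lceil1/\xi\rceil$ and $\ell=2r^2$. Apply Lemma 4 with $\varepsilon_0=\varepsilon/4$, and then Theorem 3 with accuracy $\varepsilon/2$. Create one point $y$ for each pair $(u,y)$ with $y\in Y_u$. The cosets have equal size, so proportions of vertices become proportions of points.

In the Yes case, two sets of points with proportions at least $1-\alpha-\varepsilon$ and $\alpha-\varepsilon$ are at $h$-distance at least $\ell/2$.

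In the No case, let $A,B$ have proportion at least $\varepsilon$. At least an $\varepsilon/2$-fraction of the vertices have cosets in which $A$ has relative size at least $\varepsilon/2$, and the same holds for $B$. These two vertex sets are at distance at most one. Theorem 3 gives $h(A,B)\le2$.

**Truncating distances.** Map each point to $d$ bits by a common random linear map over $\mathbb F_2$, whose matrix entries independently equal one with probability $p=1/(2rk)$. Two points at distance $h$ differ in a given bit with probability

$$\tfrac12\big(1-(1-2p)^{kh}\big).$$

This is always at most $1/2$. It is at most $\xi$ when $h\le2$, and at least $\frac12(1-e^{-r})\ge\frac12-\xi$ when $h\ge\ell/2$.

Take $d=O(\xi^{-2}\log n)$. By Hoeffding's inequality, with probability at least $0.99$, the fraction of differing bits is within $\xi$ of its expectation for every pair.

Divide the resulting points by $\sqrt{(1/2+\xi)d}$. Their diameter is at most one. Pairs with $h\le2$ have squared distance at most $4\xi<\varepsilon^2$. Pairs with $h\ge\ell/2$ have squared distance at least $1-6\xi>1-\varepsilon$. The slack allows a rational scale factor.

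The data are thus split in the Yes case and concentrated in the No case, with total error probability at most $0.03$. Repeating every point the same constant number of times preserves the argument and makes $\alpha n$ an integer.

**The optimum on split data.** Let $f$ be the distance to $\{x_i:i\in I\}$. Then $\int f\,d\widetilde P_n\ge(\alpha-\varepsilon)(1-\varepsilon)\ge\alpha-2\varepsilon$. Keep $(1-\alpha)n$ points, as many as possible from $I$. Their empirical measure $Q$ has $\int f\,dQ\le2\varepsilon$. Hence $\rho_\alpha(\widetilde P_n)\ge\alpha-4\varepsilon$.

**The optimum on concentrated data.** Let $f$ be 1-Lipschitz. Let $a$ and $b$ be its $\lceil\varepsilon n\rceil$th smallest and largest values on the data. Definition 2, applied to $\{f\le a\}$ and $\{f\ge b\}$, gives $b-a\le\varepsilon$. Fewer than $2\varepsilon n$ values lie outside $[a,b]$, so

$$\int|f-a|\,d\widetilde P_n\le3\varepsilon.\tag{7}$$

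Every trimming satisfies $|Q-\widetilde P_n|\le\widetilde P_n$, because $\alpha\le1/2$. By duality, $\rho_\alpha(\widetilde P_n)\le3\varepsilon$. ∎

**Proof of Corollary 1.** The ratio $(\alpha-4\varepsilon)/(3\varepsilon)$ is unbounded as $\varepsilon\to0$. This rules out approximating the optimal value. It also rules out finding approximately optimal weights, since the objective of given weights can be evaluated by linear programming.

For the spread constant, take $\alpha=1/2$. On split data, the distance to $\{x_i:i\in I\}$ has variance at least $(1/2-\varepsilon)^2(1-\varepsilon)^2$. On concentrated data, (7) bounds the variance of every 1-Lipschitz function by $3\varepsilon$. This proves part 1.

For the upper bound in part 2, round the data to a greedy $(\alpha/8)$-net, which has $N\le(24/\alpha)^d$ points. This changes the objective of any weights by at most $\alpha/4$. The rounded objective is convex in the $N$ aggregated weights. These range over the intersection of a box with a hyperplane, which has at most $N2^N$ vertices, and we evaluate the objective at all of them.

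For the lower bound, fix $\varepsilon<\alpha/21$, so that accuracy $\alpha/3$ separates the two cases of Theorem 4. The reduction maps a 3-SAT formula with $s$ clauses to data with $n=s^{O(1)}$ and $d\le C\log_2s$. With $c=1/(2C)$, running time $2^{2^{cd}}\mathrm{poly}(n)$ would decide the formula in randomized time $2^{\sqrt s}\,\mathrm{poly}(s)$. This contradicts the randomized Exponential Time Hypothesis. ∎

## References

Alon, N., Boppana, R. and Spencer, J. (1998). An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* 8.

Andoni, A., Naor, A. and Neiman, O. (2018). Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.* 51.

Arzhantseva, G., Guentner, E. and Špakula, J. (2012). Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.* 22.

Bourgain, J. (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52.

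Farhadi, M., Louis, A., Singh, M. and Tetali, P. (2020). $\lambda_\infty$ & maximum variance embedding: Measuring and optimizing connectivity of a graph metric. arXiv:2003.05582.

Gallager, R. G. (1963). *Low-Density Parity-Check Codes.* MIT Press.

Hopkins, S. B. and Li, J. (2019). How hard is robust mean estimation? *COLT.*

Khot, S. and Naor, A. (2006). Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334.

Kushilevitz, E., Ostrovsky, R. and Rabani, Y. (2000). Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.* 30.

Louis, A., Raghavendra, P. and Vempala, S. (2013). The complexity of approximating vertex expansion. *FOCS.*

Mossel, E. (2010). Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19.

Naor, A. (2014). Comparison of metric spectral gaps. *Anal. Geom. Metr. Spaces* 2.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.

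Nietert, S., Cummings, R. and Goldfeld, Z. (2023). Robust estimation under the Wasserstein distance. arXiv:2302.01237.

Nietert, S., Goldfeld, Z. and Shafiee, S. (2024). Robust distribution learning with local and global adversarial corruptions. *COLT.*

Niles-Weed, J. and Shkrob, J. (2026). Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

OpenAI (2026). Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math.

Raghavendra, P. and Steurer, D. (2010). Graph expansion and the Unique Games Conjecture. *STOC.*

Raghavendra, P., Steurer, D. and Tulsiani, M. (2012). Reductions between expansion problems. *CCC.*

Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS.*

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28.

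Xu, Y., Chen, Z. and Huang, J. (2026). Wasserstein Filtering: A sample selection method for robust distribution learning. arXiv:2608.13418.
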